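# A short proof of Ioffe's formulas for subdifferentials of pointwise suprema

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a family of functions on a locally convex space for which the second conjugate of the supremum is the supremum of the second conjugates. A theorem of Ioffe expresses the subdifferential of the supremum through ε-subdifferentials of the almost active functions and normals or ε-normals to convex sets covering its domain. These sets must lie in the domain of the second conjugate and be closed, have nonempty relative interior, or generate closed cones at the reference point. We prove the whole theorem from one inequality for affine minorants and the separation theorem. The proof uses no sum rule, no directional derivatives and no reduction to special classes of functions.

**Keywords** Supremum function · ε-subdifferential · Affine minorant · Support function

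**Mathematics Subject Classification** 49J52 · 52A41 · 90C25

## 1 Introduction

Given extended-real-valued functions $\varphi_t$, $t\in T$, on a real locally convex space $X$, we want to recover the subdifferential of
$$\varphi=\sup_{t\in T}\varphi_t$$
at a point $\bar x$ from the ε-subdifferentials of the $\varphi_t$ at that point. The index set carries no structure, and the only hypothesis on the functions is
$$\varphi^{**}=\sup_{t\in T}\varphi_t^{**}. \tag{1}$$
It holds, for example, when all $\varphi_t$ are proper, convex and lower semicontinuous.

The classical formulas, such as that of Valadier (1969), require continuity of $\varphi$. Hantoute et al. (2008) removed this requirement by adding normal cones to finite dimensional sections of $\operatorname{dom}\varphi$, and López and Volle (2010) used half-spaces for the same purpose; see also Li and Ng (2011). Ioffe (2012, Theorem 6.2) derived the first two of these results from a theorem involving a general family of convex sets, subject to a closedness or relative interior condition. Among later works, Pérez-Aros (2019) approaches the problem through the conjugate of $\varphi$ and the finite dimensional case, and Caro and Hantoute (2026) start from the formula of Hantoute et al. and eliminate the normal cones. The subject is treated at length in Correa et al. (2023).

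The simplest earlier proof of Ioffe's full theorem that we know of is his own. It begins with the sum rule of Hiriart-Urruty and Phelps (1993), proved by means of ε-directional derivatives. The rule is applied to an auxiliary sublinear function plus an indicator, which settles the case of affine $\varphi_t$. The result is then carried over to convex lower semicontinuous functions, and from them to arbitrary functions.

Our purpose is to show that the sum rule and the successive reductions can be dropped. Inequality (5) below holds directly for any family satisfying (1). It implies that a subgradient of $\varphi$ cannot be separated from the ε-subdifferentials of the almost active functions by a direction pointing into $\operatorname{dom}\varphi^{**}$. The ε-normals serve only to force a separating direction into the closure of the cone of such directions, and the hypotheses on the sets take care of the closure.

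Several ingredients are borrowed. The use of affine minorants, and the observation that those far from active play no role on a short segment in the domain, come from Ioffe (2012, Sect. 5 and Lemma 4.1). The easy inclusion follows López and Volle (2010), and the approach to a boundary point along a segment follows Hantoute et al. (2008, Lemma 1). Testing an inclusion by support functions is standard. Our contribution is to combine these into a direct argument, which invokes none of the results just mentioned.

Section 2 lists the textbook facts that we use. Section 3 contains the basic inequality, Sect. 4 the separation argument, and Sect. 5 the theorem.

## 2 Preliminaries

The dual $X^*$ carries the weak\* topology, in which closure is written $\operatorname{cl}^*$. Functions take values in $[-\infty,\infty]$, and $\operatorname{dom}f=\{x: f(x)<\infty\}$. An *affine minorant* of $f$ is a continuous affine function $\ell\le f$. The second conjugate $f^{**}$ is the supremum of the affine minorants of $f$, with $\sup\emptyset=-\infty$. Thus $\operatorname{dom}f^{**}$ is convex and contains $\operatorname{dom}f$.

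For $\varepsilon\ge0$ and $f(x)$ finite,
$$\partial_\varepsilon f(x)=\{x^*:\ \langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\ \text{ for all }y\in X\}.$$
The set is empty if $f(x)$ is infinite. For $x\in Q\subset X$,
$$N_\varepsilon(Q,x)=\{x^*:\ \langle x^*,y-x\rangle\le\varepsilon\ \text{ for all }y\in Q\}.$$
The subscript is omitted when $\varepsilon=0$. The support function of $C\subset X^*$ is $s_C(h)=\sup_{u^*\in C}\langle u^*,h\rangle$.

The relative interior $\operatorname{ri}Q$ is the interior of $Q$ in its *closed* affine hull. This is the usual convention in the subject, and Remark 5.3 shows that the theorem requires it.

We need three standard facts (see Zălinescu 2002, Chap. 1). The first two are the separation theorem in $X^*$ and in $X$, and the third is the line segment principle.

- **(F1)** If $C\subset X^*$ is nonempty and $x^*\notin\operatorname{cl}^*\operatorname{conv}C$, then $s_C(h)<\langle x^*,h\rangle$ for some $h\in X$.
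- **(F2)** If $P\subset X$ is convex, $0\in P$, $\delta>0$, and $\langle v^*,h\rangle\le\delta$ for all $v^*\in N_\delta(P,0)$, then $h\in\operatorname{cl}P$.
- **(F3)** If $P$ is convex, $h\in\operatorname{cl}P$ and $w\in\operatorname{ri}P$, then $(1-\mu)h+\mu w\in P$ for $0<\mu\le1$.

Finally, for $\bar x\in\operatorname{dom}\varphi$ and $\varepsilon>0$, put
$$T_\varepsilon=\{t:\ \varphi_t(\bar x)>\varphi(\bar x)-\varepsilon\},\qquad C_\varepsilon=\bigcup_{t\in T_\varepsilon}\partial_\varepsilon\varphi_t(\bar x), \tag{2}$$
and write $s_\varepsilon$ for the support function of $C_\varepsilon$.

## 3 Bounds for the support function

In this section and the next we assume that
$$\bar x=0,\qquad \varphi(0)=0, \tag{3}$$
and we set $K=\mathbb R_+\operatorname{dom}\varphi^{**}$.

If $t\in T_\varepsilon$ and $u^*\in\partial_\varepsilon\varphi_t(0)$, then $\langle u^*,x\rangle\le\varphi_t(x)-\varphi_t(0)+\varepsilon\le\varphi(x)+2\varepsilon$ for all $x$. So $\langle u^*,\cdot\rangle-2\varepsilon$ is an affine minorant of $\varphi$, and
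$$s_\varepsilon\le\varphi^{**}+2\varepsilon\le\varphi+2\varepsilon. \tag{4}$$
In particular, $s_\varepsilon<\infty$ on $K$. The next lemma gives a lower bound, and is the only step that uses (1).

**Lemma 3.1** *Assume (1) and (3). If $x^*\in\partial\varphi(0)$ and $\varepsilon>0$, then $\langle x^*,h\rangle\le s_\varepsilon(h)$ for all $h\in K$. In particular, $C_\varepsilon\ne\emptyset$.*

*Proof* By homogeneity we may take $h\in\operatorname{dom}\varphi^{**}$. Let $0<\lambda<1$, and let $\ell=\langle u^*,\cdot\rangle-a$ be an affine minorant of some $\varphi_t$. Since $\ell\le\varphi$, we have $a\ge0$ and $\ell\le\varphi^{**}$.

If $a<\varepsilon$, then $-\varepsilon<\varphi_t(0)\le0$, and hence $\varphi_t(x)-\varphi_t(0)\ge\ell(x)\ge\langle u^*,x\rangle-\varepsilon$ for all $x$. Thus $u^*\in C_\varepsilon$, which gives
$$\ell(\lambda h)\le\lambda s_\varepsilon(h).$$
If $a\ge\varepsilon$, then
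$$\ell(\lambda h)=\lambda\ell(h)-(1-\lambda)a\le\lambda\varphi^{**}(h)-(1-\lambda)\varepsilon.$$

By (1), the supremum of all these $\ell$ is $\varphi^{**}$. Also $x^*\le\varphi^{**}$, because $x^*$ is an affine minorant of $\varphi$. Therefore
$$\lambda\langle x^*,h\rangle\le\varphi^{**}(\lambda h)\le\max\big\{\lambda s_\varepsilon(h),\ \lambda\varphi^{**}(h)-(1-\lambda)\varepsilon\big\}. \tag{5}$$
As $\lambda\downarrow0$, the left side tends to $0$ and the second entry of the maximum tends to $-\varepsilon$. So for small $\lambda$ we must have $\lambda\langle x^*,h\rangle\le\lambda s_\varepsilon(h)$. Taking $h=0$ shows that $C_\varepsilon\neq\emptyset$. □

## 4 The case of a single set

**Proposition 4.1** *Assume (1) and (3). Let $P\subset K$ be a convex set containing $0$ such that either*

(i) *$P\cap V$ is closed for some neighborhood $V$ of $0$, or*

(ii) *$\operatorname{ri}P\ne\emptyset$.*

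*Then for all $\varepsilon,\delta>0$,*
$$\partial\varphi(0)\subset\operatorname{cl}^*\operatorname{conv}\big(C_\varepsilon+N_\delta(P,0)\big).$$

*Proof* Write $N=N_\delta(P,0)$, and suppose that some $x^*\in\partial\varphi(0)$ lies outside the right-hand side. Since $C_\varepsilon\ne\emptyset$ and $0\in N$, (F1) gives an $h$ with $s_\varepsilon(h)+s_N(h)<\langle x^*,h\rangle$. Here both terms on the left are finite and $s_N(h)\ge0$, so
$$s_\varepsilon(h)<\langle x^*,h\rangle. \tag{6}$$
Multiplying $h$ by a small positive number preserves (6) and makes $s_N(h)\le\delta$. Then $h\in\operatorname{cl}P$ by (F2).

In case (i) we may also take $h\in\operatorname{int}V$. Then $h\in\operatorname{cl}(P\cap V)=P\cap V\subset K$, and (6) contradicts Lemma 3.1.

In case (ii) choose $w\in\operatorname{ri}P$. By (F3), $h_\mu=(1-\mu)h+\mu w\in P\subset K$ for $0<\mu<1$. Lemma 3.1 gives
$$\langle x^*,h_\mu\rangle\le s_\varepsilon(h_\mu)\le(1-\mu)s_\varepsilon(h)+\mu s_\varepsilon(w).$$
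Since $s_\varepsilon(w)<\infty$ by (4), letting $\mu\downarrow0$ again contradicts (6). □

## 5 The general case

We now drop the normalization (3). The sets $C_\varepsilon$ are still given by (2).

**Theorem 5.1** (Ioffe 2012, Theorem 6.2) *Suppose that the functions $\varphi_t$ satisfy (1) and that $\bar x\in\operatorname{dom}\varphi$. Let $Q_\alpha$, $\alpha\in\mathcal A$, be convex sets with*
$$\bar x\in Q_\alpha\subset\operatorname{dom}\varphi^{**},\qquad \operatorname{dom}\varphi\subset\bigcup_{\alpha\in\mathcal A}Q_\alpha .$$

(a) *If each $Q_\alpha$ is closed, then*
$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0,\ \alpha\in\mathcal A}\operatorname{cl}^*\operatorname{conv}\big(C_\varepsilon+N_\varepsilon(Q_\alpha,\bar x)\big). \tag{7}$$
*If $V\cap\operatorname{dom}\varphi^{**}$ is closed for some closed neighborhood $V$ of $\bar x$, then*
$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\operatorname{conv}\big(C_\varepsilon+N_\varepsilon(\operatorname{dom}\varphi,\bar x)\big). \tag{8}$$

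(b) *If for each $\alpha$ either $\operatorname{ri}Q_\alpha\ne\emptyset$ or $\mathbb R_+(Q_\alpha-\bar x)$ is closed, then*
$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0,\ \alpha\in\mathcal A}\operatorname{cl}^*\operatorname{conv}\big(C_\varepsilon+N(Q_\alpha,\bar x)\big). \tag{9}$$
*If $\operatorname{ri}(\operatorname{dom}\varphi^{**})\ne\emptyset$ or $\mathbb R_+(\operatorname{dom}\varphi^{**}-\bar x)$ is closed, then*
$$\partial\varphi(\bar x)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\operatorname{conv}\big(C_\varepsilon+N(\operatorname{dom}\varphi,\bar x)\big). \tag{10}$$

*Proof* If $\varphi(\bar x)=-\infty$, then $T_\varepsilon=\emptyset$ and both sides of each formula are empty. Otherwise we replace $\varphi_t$ by $\varphi_t(\bar x+\cdot)-\varphi(\bar x)$ and $Q_\alpha$ by $Q_\alpha-\bar x$, so that (3) holds.

Let $x^*$ belong to the right-hand side of one of the four formulas, and take $x\in\operatorname{dom}\varphi$ and $\varepsilon>0$. Then $x^*\in\operatorname{cl}^*\operatorname{conv}(C_\varepsilon+N_\varepsilon(Q,0))$ for a set $Q$ containing $x$, namely a suitable $Q_\alpha$ or $\operatorname{dom}\varphi$. By (4),
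$$\langle x^*,x\rangle\le s_\varepsilon(x)+\varepsilon\le\varphi(x)+3\varepsilon .$$
As $\varepsilon$ and $x$ are arbitrary, $x^*\in\partial\varphi(0)$.

For the reverse inclusions, let $Q=Q_\alpha$ in (7) and (9), and let $Q=\operatorname{dom}\varphi^{**}$ in (8) and (10). The latter choice suffices because normals and ε-normals to $\operatorname{dom}\varphi^{**}$ are also such for its subset $\operatorname{dom}\varphi$. Now apply Proposition 4.1 with $\delta=\varepsilon$.

In (a) take $P=Q$, which satisfies (i). In (b) take $P=\mathbb R_+Q$, for which $N_\varepsilon(P,0)=N(Q,0)$. If this cone is closed, it satisfies (i). If $\operatorname{ri}Q\neq\emptyset$, it satisfies (ii), since it contains $Q$ and has the same closed affine hull. □

**Remark 5.2** Let $X$ be Hausdorff and assume (1). As Ioffe (2012, Theorems 6.4 and 6.5) observed, (9) with the segments $Q_x=[\bar x,x]$, $x\in\operatorname{dom}\varphi$, is the formula of López and Volle. For convex $\varphi_t$, the sections $Q_L=(\bar x+L)\cap\operatorname{dom}\varphi$, with $L$ a finite dimensional subspace, give the formula of Hantoute, López and Zălinescu. Under (1), the argument above therefore proves these two formulas as well.

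**Remark 5.3** The hypotheses on the sets cannot be omitted, and the relative interior cannot be taken in a non-closed affine hull. Let $X=\ell^2$, with unit vectors $e_n$, let $\bar x=0$, and put
$$\varphi_0(x)=\sup_{n\ge1}n^2|x_n|-1,\qquad \varphi_n(x)=-nx_n\quad(n\ge1).$$
These functions are proper, convex and lower semicontinuous, so (1) holds and $\varphi=\varphi^{**}$. The set $D=\operatorname{dom}\varphi=\operatorname{dom}\varphi_0$ is a dense linear subspace. It is therefore open in its affine hull, and $N_\varepsilon(D,0)=\{0\}$.

For $x\in D$ we have $nx_n\to0$. Hence $\varphi\ge0=\varphi(0)$, that is, $0\in\partial\varphi(0)$. For $0<\varepsilon\le1$, however, $C_\varepsilon=\{-ne_n:n\ge1\}$, and every element of this set takes the value $-1$ at $h=(1/n)_{n\ge1}$. So $0\notin\operatorname{cl}^*\operatorname{conv}C_\varepsilon$, and all four formulas fail for the family consisting of the single set $D$.
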